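\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Po}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\Tr}[1]{\overset{#1}{\Longrightarrow}}
\newcommand{\ty}[1]{\langle #1\rangle}

\begin{document}

\begin{abstract}
Tabuada showed that if paths lift to a plant in at most one way, then any specification that can be enforced up to bisimulation is its own controller. We ask whether the same conclusion holds for other plants when the specification can be enforced on sufficiently many synchronized copies of the plant. We answer this for transition systems with finitely many labels, all controllable. For a specification with $m$ states over $\ell$ labels, $2\ell m^3+m$ copies suffice, whatever the plant. If paths lift in at most $k$ ways, $2^{k-1}$ copies suffice, whatever the specification, and this is sharp. For general finite plants it is undecidable whether some number of copies suffices for all specifications. Equivalently, it is undecidable whether a finite transition system $P$ has a synchronous power $P^n$ bisimilar to $P^{n+1}$. This holds even with a single label.
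\end{abstract}

\title[Cut-offs in controller synthesis for bisimulation]{Cut-offs in controller synthesis for bisimulation equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

In controller synthesis for bisimulation equivalence one is given a plant $P$ and a specification $S$, and one looks for a controller $C$ such that $C\parallel P$ is bisimilar to $S$. Tabuada~\cite{Tab} formulated this problem in any category with pullbacks, with plant and controller interacting through a mediating object. He solved it for \emph{faithful} plants, those to which a path of the mediator lifts in at most one way. For such plants, if any controller exists, then $S$ is one. We say in that case that the specification is its own controller.

Faithfulness can be read as a statement about two copies of the plant. It says that the diagonal morphism from $P$ to $P\parallel P$ is open, so that two copies attached to the same mediator behave like one. A nondeterministic plant need not have this property, since its copies can make different choices. Still, over any fixed finite horizon a large ensemble of copies is unaffected by one more copy. One may therefore hope that replication makes up for the lack of faithfulness.

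\begin{problem}
\label{Prob}
Let $P^n$ consist of $n$ copies of $P$ attached to the same mediator. Is there an $n$ such that the existence of a controller enforcing $S$ on $P^n$ implies that $S\parallel P$ is bisimilar to $S$? Can such an $n$ be found from $S$ alone, or from $P$ alone?
\end{problem}

We solve Problem~\ref{Prob} for transition systems over a finite set $L$ of labels, all of which are controllable. The two halves of the last question have very different answers.

If $S$ has $m$ states, then $n=2|L|m^3+m$ works for all plants and controllers, including infinite ones (Theorem~\ref{ThmSpec}). This determines the scope of Tabuada's controller with no assumption on the plant: a finite specification is its own controller iff it can be enforced on ensembles of every size.

A number $n$ works for a given plant and all specifications iff $P^n$ is bisimilar to $P^{n+1}$. If paths have at most $k$ lifts, then $n=2^{k-1}$ works and cannot be lowered in general (Theorem~\ref{ThmAmb}). The faithful case is $k=1$. Our main result is that for arbitrary finite plants the existence of such an $n$ is undecidable, even with a single label (Theorem~\ref{ThmUndec}). In that case $P$ is just a finite rooted directed graph and $P^n$ is its $n$th direct power.

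The copies in an ensemble have no identities and no neighbours, and $P^n$ is always simulation equivalent to $P$. The undecidability therefore comes entirely from the ability of bisimulation to count copies. We prove it by building plants in which this ability is limited by the space used by a counter machine, and then appeal to the undecidability of boundedness for reset nets~\cite{DFS}. Earlier work on nondeterministic plants and on families of identical systems is discussed in Section~\ref{Sec:Disc}.

\section{Notation}

We write $\N=\{0,1,2,\dots\}$, and $|Z|$ for the cardinality of a finite set $Z$. Vectors in $\N^d$ are ordered componentwise, $e_i$ is the $i$th unit vector, and $|v|=v_1+\dots+v_d$. The concatenation of tuples $X$ and $Y$ is written $XY$.

\section{Ensembles as pullbacks}

\subsection{General theory}

We recall the setting of~\cite{JNW,Tab}. Let $\mathbf{S}$ be a category with binary pullbacks and let $\Po$ be a subcategory of paths. A \emph{lifting problem} for $f:X\to Y$ consists of a morphism $e:U\to V$ of $\Po$ and morphisms $c:U\to X$ and $d:V\to Y$ with $f\circ c=d\circ e$. A solution is a morphism $r:V\to X$ with $r\circ e=c$ and $f\circ r=d$. The morphism $f$ is \emph{$\Po$-open} if every lifting problem has at least one solution, and \emph{$\Po$-faithful} if every lifting problem has at most one.

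Fix an object $A$, the mediator. Plants, controllers and specifications are objects equipped with a morphism to $A$. We write $X\sim Y$ if there is a span $X\leftarrow Z\to Y$ of $\Po$-open morphisms commuting with the morphisms to $A$. Open morphisms include the isomorphisms and are stable under composition and pullback~\cite{JNW}. Hence $\sim$ is an equivalence relation, and $X\sim Y$ implies $X\times_AP\sim Y\times_AP$. A controller $C$ \emph{enforces} $S$ on $P$ if $C\times_AP\sim S$.

\begin{definition}
The \emph{ensemble} $P^n$ is the pullback $P\times_A\dots\times_AP$ with $n$ factors. The \emph{cut-off} $\kappa(P)$ is the least $n\ge1$ such that $P^n\sim P^{n+1}$, and is $\infty$ if there is no such $n$.
\end{definition}

\begin{proposition}
\label{PropGen}
Let $P\to A$ be a plant and let $n\ge 1$.
\begin{enumerate}
\item $\kappa(P)\le n$ iff every specification $S$ that can be enforced on $P^n$ satisfies $S\times_AP\sim S$.
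\item $P\to A$ is $\Po$-faithful iff the diagonal $P\to P^2$ is $\Po$-open. In that case $\kappa(P)=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\kappa(P)\le n$, then $P^n\sim P^{n+1}$. So $C\times_AP^n\sim S$ gives
$$S\times_AP\sim C\times_AP^{n+1}\sim C\times_AP^n\sim S.$$
For the converse take $S=P^n$ and $C=A$.

A lifting problem for the diagonal consists of $e:U\to V$, $c:U\to P$ and two morphisms $r,s:V\to P$ that agree over $A$ and satisfy $r\circ e=c=s\circ e$. This is the same as a lifting problem for $P\to A$ together with two solutions, and it is solvable iff $r=s$. When the diagonal is open, it forms with the identity a span $P\leftarrow P\to P^2$ of open morphisms.
\end{proof}

The two parts together recover the conclusion of~\cite{Tab} that an enforceable specification for a faithful plant is its own controller.

\subsection{Transition systems}

A transition system consists of a set of states, an initial state $\imath$, and transitions $x\tr{a}x'$ with labels $a$ in a finite set $L$. The state set may be infinite unless we call the system finite. Let $\one$ be the system with one state and a loop for every label, and let $\zero$ be the system with one state and no transitions.

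From now on the mediator is $\one$. The pullback is then the parallel composition $\parallel$, in which $(x,y)\tr{a}(x',y')$ iff $x\tr{a}x'$ and $y\tr{a}y'$. The relation $\sim$ is ordinary bisimilarity~\cite{JNW,Mil}. That is, the initial states belong to a relation in which, for any two related states, each transition of either one is matched by an equally labelled transition of the other, with related targets.

We identify a state with the system obtained by making it initial, and abbreviate $x\parallel y$ to $xy$. Up to isomorphism this product is associative and commutative, with unit $x^0=\one$.

\subsection{Example}
\label{SSec:Ex}

The cut-off of a finite plant can be infinite. Let $L=\{a,b\}$ and let $P$ have states $p,g,u,v,\one$, initial state $p$, the two loops at $\one$, and the transitions
$$p\tr{a}p,\quad p\tr{a}g,\quad p\tr{b}\one,\quad g\tr{a}\one,\quad g\tr{b}u,\quad g\tr{b}v,\quad u\tr{a}u,\quad v\tr{b}v.$$
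Up to bisimilarity, the set of $b$-successors of $p^jg^i$ is $\{\one\}$ if $i=0$, is $\{u,v\}$ if $i=1$, and is $\{u,v,\zero\}$ if $i\ge2$. So bisimilarity detects whether $i=1$. The $a$-successors of $p^jg^i$ are the states $p^{j-h}g^h$ with $0\le h\le j$. Hence $j$ is the largest number of consecutive $a$-transitions that all end in a state with exactly one factor $g$. It follows that $P^n\not\sim P^{n+1}$ for every $n$.

Since $g^3\sim g^2$, the ensemble $P^n$ is bisimilar to a system $S_n$ with at most $3n+6$ states. This specification is enforced on $P^n$ by $\one$, and yet $S_n\parallel P\not\sim S_n$.

\section{Bounds determined by the specification}

\subsection{Finite horizons}

Let $\sim_0$ relate all states. Let $x\sim_{k+1}y$ if, for each label $a$, the $a$-successors of $x$ and those of $y$ represent the same $\sim_k$-classes. By induction on $k$, each $\sim_k$ is an equivalence relation that has finitely many classes, is preserved by products, and contains both $\sim_{k+1}$ and $\sim$.

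The next lemma rests on a counting argument of the kind long used for direct powers in logic~\cite{FV}.

\begin{lemma}
\label{LemAnti}
If $x\sim_kxyz$, then $x\sim_kxy$.
\end{lemma}

\begin{proof}
We first show that for each $k$ there is a $t\ge1$ such that $y^t\sim_ky^{t+1}$ for all states $y$. For $k=0$ take $t=1$. Suppose that $t$ works for $k$, and let $b$ be the number of $\sim_k$-classes. An $a$-successor of $y^{bt}$ has $t$ entries in one class, and repeating one of them gives a $\sim_k$-equivalent $a$-successor of $y^{bt+1}$. An $a$-successor of $y^{bt+1}$ has $t+1$ entries in one class, and deleting one of them gives a $\sim_k$-equivalent $a$-successor of $y^{bt}$. So $bt$ works for $k+1$.

Now $x\sim_kxyz$ yields $x\sim_kxy^tz^t\sim_kxy^{t+1}z^t\sim_kxy$.
\end{proof}

We also need a known criterion for bisimilarity with a finite system, see~\cite{JKM}. We include its proof.

\begin{lemma}
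\label{LemFin}
Let $S$ have $m$ states. If $T\sim_mS$ and every reachable state of $T$ is $\sim_m$-equivalent to a state of $S$, then $T\sim S$.
\end{lemma}

\begin{proof}
A partition of $m$ states can be strictly refined at most $m-1$ times, so $\sim_{m-1}$ and $\sim$ agree on $S$. Relate a reachable state $x$ of $T$ to a state $s$ of $S$ when $x\sim_ms$. A transition of either is matched by a transition of the other with targets $x'\sim_{m-1}s'$. By assumption $x'\sim_ms''$ for some state $s''$ of $S$. Then $s'\sim_{m-1}s''$, so $s'\sim s''$ and $x'\sim_ms'$. The relation is thus a bisimulation.
\end{proof}

\subsection{A polynomial bound}

The exponent $t$ in the proof of Lemma~\ref{LemAnti} grows like a tower of exponentials in $k$. When the closed loop has few behaviours, however, each further step of the horizon costs only a fixed number of additional copies.

\begin{theorem}
\label{ThmSpec}
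Let $S$ be a transition system with $m$ states, and let $P$ and $C$ be arbitrary transition systems over the same finite label set $L$. If $C\parallel P^n\sim S$ for some $n\ge2|L|m^3+m$, then $S\parallel P\sim S$. Moreover, $C\parallel P^j\sim S$ for all $j\ge n$.
\end{theorem}

\begin{proof}
Put $r=2|L|m^2+1$, so that $n\ge mr$. Let $R_j$ be the set of reachable states of $C\parallel P^j$. A tuple is reachable iff its entries can be reached by one common word. Deleting or repeating a plant entry therefore preserves reachability. Let $K_k$ be the set of $\sim_k$-classes of states of $S$, so that $|K_k|\le m$. Consider the following two statements.

\begin{itemize}
\item[$(H_k)$] The $\sim_k$-class of every state in $R_j$ belongs to $K_k$, for $kr\le j\le n$.
\item[$(E_k)$] Every $u\in R_j$ with $j\ge(k+1)r$ has a plant entry whose deletion leaves the $\sim_{k+1}$-class of $u$ unchanged.
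\end{itemize}

The statement $(H_0)$ is trivial. We prove $(H_k)\Rightarrow(E_k)\Rightarrow(H_{k+1})$ for $0\le k\le m-1$.

Assume $(H_k)$ and let $u$ be as in $(E_k)$. Let $x\in R_{kr}$ consist of the controller entry and the first $kr$ plant entries of $u$. Let $y_1,\dots,y_r$ be the next $r$ entries, and put $x_j=xy_1\cdots y_j$ for $0\le j\le r$. Since $\sim_{k+1}$ is preserved by products, it suffices to find $j$ with $x_{j-1}\sim_{k+1}x_j$.

For $a\in L$ and $s\in K_k$ let
$$J_{a,s}=\big\{j\in\{0,\dots,r\}\ \big|\ x_j\text{ has an $a$-successor in the class }s\big\}.$$
By $(H_k)$, all successors of $x_j$ have their class in $K_k$. So the $\sim_{k+1}$-class of $x_j$ is determined by which of the sets $J_{a,s}$ contain $j$.

Fix $a$ and $s$ such that $J=J_{a,s}$ is nonempty, and let $j^*=\max J$. Call $i\in\{1,\dots,r\}$ \emph{neutral} if $y_i$ has an $a$-successor $z$ such that multiplication by $z$ fixes the class $s$. If $i$ is neutral and $i-1\in J$, then $i\in J$.

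We claim that at most $m-1$ indices $i\le j^*$ are not neutral. Choose an $a$-successor $x'z_1\cdots z_{j^*}$ of $x_{j^*}$ in the class $s$, and put $w_i=x'z_1\cdots z_i\in R_{kr+i}$. The classes of $w_0,\dots,w_{j^*}$ lie in $K_k$ by $(H_k)$. By Lemma~\ref{LemAnti} this sequence never returns to a class that it has left, so it changes class at most $m-1$ times. If it does not change at $i$, then $w_{i-1}z_i\sim_kw_{i-1}$. Multiplying by $z_i\cdots z_{j^*}$ gives $w_{j^*}z_i\sim_kw_{j^*}$, so $i$ is neutral. This proves the claim.

As $j$ runs from $0$ to $r$, it therefore leaves $J$ at most $m-1$ times before $j^*$, and at most once afterwards. It also enters $J$ at most $m$ times. Summing over the at most $|L|m$ pairs $(a,s)$, there are at most $2|L|m^2<r$ indices $j$ at which some membership changes. Any other $j\in\{1,\dots,r\}$ satisfies $x_{j-1}\sim_{k+1}x_j$. This proves $(E_k)$.

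Assume now $(E_k)$, and let $u\in R_j$ with $(k+1)r\le j\le n$. Up to the order of the entries, $u=u'y$ for a plant entry $y$ with $u'\sim_{k+1}u'y$. Hence $u\sim_{k+1}uy^{n-j}$. The latter state lies in $R_n$ and so is bisimilar to a state of $S$. This proves $(H_{k+1})$.

Finally, $(E_{m-1})$ shows that every state in $R_{n+1}$ is $\sim_m$-equivalent to a state in $R_n$, and hence to a state of $S$. Applied to the initial state, it gives $C\parallel P^{n+1}\sim_mC\parallel P^n\sim S$. By Lemma~\ref{LemFin}, $C\parallel P^{n+1}\sim S$. Thus $S\parallel P\sim C\parallel P^{n+1}\sim S$, and the last assertion follows by induction on $j$.
\end{proof}

\begin{corollary}
\label{Corol}
For a specification $S$ with $m$ states and any plant $P$, the following are equivalent:
\begin{enumerate}
\item $S\parallel P\sim S$;
\item a single controller enforces $S$ on $P^n$ for every $n\ge1$;
\item for every $n\ge1$, some controller enforces $S$ on $P^n$;
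\item some controller enforces $S$ on $P^n$ for $n=2|L|m^3+m$.
\end{enumerate}
When $P$ is finite, these conditions can be decided in polynomial time.
\end{corollary}

\begin{proof}
Under (1) the controller $S$ satisfies (2). The implications $(2)\Rightarrow(3)\Rightarrow(4)$ are immediate, and $(4)\Rightarrow(1)$ is Theorem~\ref{ThmSpec}. Bisimilarity of finite systems is decidable in polynomial time~\cite{KS}.
\end{proof}

The corollary also explains the name cut-off. Together with Proposition~\ref{PropGen}, applied with $S=P^n$ for one direction, it shows that for finite $P$ the number $\kappa(P)$ is the least $n$ such that everything enforceable on $n$ copies is enforceable on any number of copies.

The specifications $S_n$ of Section~\ref{SSec:Ex} show that the bound in Theorem~\ref{ThmSpec} must grow at least linearly with $m$. We do not know the optimal order of growth.

\section{Bounds determined by the plant}

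A path of the mediator $\one$ is a word, and its lifts are the paths of $P$ that start at the initial state and are labelled by that word. Call $P$ \emph{$k$-ambiguous} if every word has at most $k$ lifts. The faithful plants are exactly the $1$-ambiguous ones.

\begin{theorem}
\label{ThmAmb}
Every $k$-ambiguous transition system $P$ satisfies $\kappa(P)\le2^{k-1}$. For each $k\ge1$, equality holds for some finite $k$-ambiguous system with two labels.
\end{theorem}

\begin{proof}
Replace $P$ by its unfolding into a tree, which is bisimilar to it. Distinct states then have disjoint sets of successors, and each word leads to at most $k$ states. View a reachable state of an ensemble as a multiset $X$, in which the state $q$ of $P$ has multiplicity $X(q)$. Relate $X$ and $Y$ if they have the same support, of size $s$ say, and for every $q$ the numbers $X(q)$ and $Y(q)$ are either equal or both at least $2^{k-s}$. This relation is symmetric, and it relates the initial states of $P^n$ and $P^{n+1}$ for $n=2^{k-1}$. We show that it is a bisimulation.

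Let $X\tr{a}X'$, and let the support of $X'$ have size $s'$. Then $s\le s'\le k$. Put $\theta=2^{k-s'}$. If $X(q)=Y(q)$, move the copies at $q$ in $Y$ exactly as in $X$. Otherwise suppose that the copies at $q$ in $X$ spread over $j$ states. Each of the other $s-1$ states of the support contributes a state to the support of $X'$, so $j\le s'-s+1$. Hence
$$\min\{X(q),Y(q)\}\ge2^{k-s}\ge2^{j-1}\theta\ge j\theta.$$
One of the $j$ states, say $q^*$, thus has $X'(q^*)\ge\theta$. In $Y$, send $\min\{X'(q'),\theta\}$ copies to each of the other $j-1$ states $q'$, and send the rest to $q^*$, which receives at least $\theta$. The resulting $Y'$ is related to $X'$.

For sharpness let $L=\{a,b\}$ and $p_1=\zero$, and define
$$p_{k+1}\tr{a}u_k,\quad p_{k+1}\tr{a}v_k,\quad u_k\tr{a}p_k,\quad u_k\tr{b}\one,\quad v_k\tr{a}\one,\quad v_k\tr{b}p_k.$$
By induction $p_k$ is $k$-ambiguous. We claim that $p_k^n\sim p_k^{n'}$ with $0\le n<n'$ implies $n\ge2^{k-1}$. For $k=1$ this says that $\one\not\sim\zero$.

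Suppose that $p_{k+1}^n\sim p_{k+1}^{n'}$ with $n<n'$, and write $n'=i'+j'$ with $|i'-j'|\le1$. The transition to $u_k^{i'}v_k^{j'}$ is matched by a transition to some $u_k^iv_k^j$ with $i+j=n$. Comparing the unique $a$-successors and the unique $b$-successors gives $p_k^i\sim p_k^{i'}$ and $p_k^j\sim p_k^{j'}$. By induction,
$$n=i+j\ge\min\{i',2^{k-1}\}+\min\{j',2^{k-1}\}=\min\{n',2^k\}.$$
As $n<n'$, we obtain $n\ge2^k$.
\end{proof}

\section{Existence of a cut-off}

We now come to the main result.

\begin{theorem}
\label{ThmUndec}
Given a finite transition system $P$ with a single label, it is undecidable whether $P^n\sim P^{n+1}$ for some $n\ge1$. Among such systems with finite cut-off, $\kappa(P)$ is not bounded by any computable function of the number of states.
\end{theorem}

The proof has two parts. We first show that an ensemble can imitate a system in which at most one copy at a time takes a distinguished transition. We then encode counter machines in systems of that kind.

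\subsection{Broadcast systems}

The following model is a variant of broadcast protocols~\cite{EFM} in which a step need not have a sender.

\begin{definition}
A \emph{broadcast system} $N$ consists of finite nonempty sets $Q$ of states and $\Lambda$ of letters, and of rules $q\tr{l/s}q'$ with $l\in\Lambda$ and $s\in\{0,1\}$. A \emph{configuration} of size $n\ge1$ is a tuple $X\in Q^n$, whose entries we call \emph{tokens}. For $s\in\{0,1\}$ there is a transition $X\tr{l/s}X'$ if there are rules $X_i\tr{l/s_i}X_i'$ for $i=1,\dots,n$ with $s_1+\dots+s_n=s$.

Bisimilarity of configurations, with the pairs $l/s$ as labels, is denoted by $\simeq$. The system $N$ is \emph{stable at $n$} if the configurations of size $n$ and those of size $n+1$ represent the same $\simeq$-classes.
\end{definition}

A transition of $XZ$ labelled $l/s$ is a pair of transitions of $X$ and $Z$, labelled $l/s_1$ and $l/s_2$ with $s_1+s_2=s$. Therefore
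\begin{equation}
\label{Cong}
X\simeq Y\quad\text{implies}\quad XZ\simeq YZ.
\end{equation}

In an ensemble with a single label, nothing prevents two copies from choosing different letters, or from both using rules with $s=1$. We make such steps uninformative by letting them lead to every configuration. This is in the spirit of the technique of defender's forcing~\cite{JS}.

\begin{proposition}
\label{PropEnc}
From a broadcast system $N$ one can compute a finite transition system $P$ with a single label such that, for all $n\ge1$, $P^n\sim P^{n+1}$ iff $N$ is stable at $n$.
\end{proposition}

\begin{proof}
Let $\Lambda=\{1,\dots,\lambda\}$. Let $W$ consist of the following families of subsets of $\{1,\dots,2\lambda\}$, where $l$ ranges over $\Lambda$:
\begin{align*}
F_{l,0}&=\big\{\{2l-1,2l\}\big\}, & F_{l,1}&=\big\{\{2l-1\},\{2l\}\big\},\\
F_{l,2}&=\big\{\{2l-1\},\{2l\},\emptyset\big\}, & F_*&=\{\emptyset\}.
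\end{align*}
Multiply families by $FF'=\{B\cap B'\mid B\in F,\ B'\in F'\}$. Then $F_{l,s}F_{l,s'}=F_{l,\min\{2,s+s'\}}$, and all other products equal $F_*$. Call the families $F_{l,2}$ and $F_*$ \emph{void}. Void families are idempotent, and a product with a void factor is void.

For $q,q'\in Q$, write $q\Tr{F}q'$ if $F$ is void, or if $F=F_{l,s}$ and $q\tr{l/s}q'$ is a rule. For $X,X'\in Q^n$, write $X\Tr{F}X'$ if there are $F_1,\dots,F_n\in W$ with product $F$ such that $X_i\Tr{F_i}X_i'$ for all $i$. The multiplication table gives:
\begin{enumerate}
\item[(a)] for $s\in\{0,1\}$, $X\Tr{F_{l,s}}X'$ iff $X\tr{l/s}X'$;
\item[(b)] for void $F$, $X\Tr{F}X'$ holds for all $X,X'\in Q^n$.
\end{enumerate}

Define a system $T_n$ with a single label as follows. Its states are the initial state $\imath$, a state $\dagger$, and all $X$, $(F,X)$ and $(B,X,j)$. Here $X\in Q^n$, $F\in W$, the set $B$ belongs to some family in $W$, and $1\le j\le2\lambda$. With the convention that $(B,X,2\lambda+1)$ means $X$, the transitions are
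\begin{align*}
\imath&\to X &&\text{for all }X\in Q^n,\\
X&\to(F,X') &&\text{if }X\Tr{F}X',\\
(F,X)&\to(B,X,1) &&\text{if }B\in F,\\
(B,X,j)&\to(B,X,j+1), &&\\
(B,X,j)&\to\dagger &&\text{if }j\notin B.
\end{align*}

We take $P=T_1$ and first check that $P^n\sim T_n$. Send each reachable tuple of $P^n$ that contains $\dagger$ to $\dagger$. In any other reachable tuple all entries are of the same kind, and have the same index $j$ if they have one. Send such a tuple to the state of $T_n$ of that kind obtained by collecting the states of $Q$ into a configuration, multiplying the families $F$ and intersecting the sets $B$. The graph of this map is a bisimulation. For the second and third lines above, this is the definition of $\Tr{F}$ and of the product of families. For the last line, $j\notin\bigcap_iB_i$ iff some entry can move to $\dagger$.

By (b), $\dagger$ is the only state of $T_n$ without successors. Let $X\in Q^n$ and $Y\in Q^{n+1}$ be viewed as states of $T_n$ and $T_{n+1}$. Comparing the depths at which $\dagger$ can be entered, we see that $(B,X,1)\sim(B',Y,1)$ iff $B=B'$ and $X\sim Y$. As the families in $W$ are nonempty, it follows that
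\begin{equation}
\label{Read}
(F,X)\sim(F',Y)\quad\text{iff}\quad F=F'\text{ and }X\sim Y.
\end{equation}

Suppose that $T_n\sim T_{n+1}$. The transitions from $\imath$ show that every $X\in Q^n$ satisfies $X\sim Y$ for some $Y\in Q^{n+1}$, and conversely. By~\eqref{Read} and (a), the pairs with $X\sim Y$ form a bisimulation of configurations of $N$. So $N$ is stable at $n$.

Suppose that $N$ is stable at $n$. Relate $\imath$ to $\imath$ and $\dagger$ to $\dagger$. Whenever $X\in Q^n$ and $Y\in Q^{n+1}$ satisfy $X\simeq Y$, relate $X$ to $Y$, $(F,X)$ to $(F,Y)$, and $(B,X,j)$ to $(B,Y,j)$. Transitions from $\imath$ are matched by stability. A transition from $X$ or $Y$ with void $F$ is matched by stability and (b). One with nonvoid $F$ is matched by (a) and $X\simeq Y$. The remaining transitions are copied. Hence $T_n\sim T_{n+1}$.
\end{proof}

\subsection{Reset machines}

A \emph{reset machine} $M$ has $d\ge1$ counters, a finite set of locations with an initial location $g_0$, and finitely many instructions $t=(g,\mathrm{op},h)$. Here $g$ and $h$ are locations, and $\mathrm{op}$ is $\mathrm{inc}_i$, $\mathrm{dec}_i$ or $\mathrm{reset}_i$ for some $1\le i\le d$. A state of $M$ is written $g(u)$ with $u\in\N^d$. The instruction $t$ leads from $g(u)$ to $h(u')$, where $u'$ is obtained from $u$ by adding $1$ to $u_i$, subtracting $1$ from $u_i$, or setting $u_i$ to $0$, respectively. A decrement requires $u_i>0$. Let
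$$\beta(M)=\sup\big\{|u|\ \big|\ g(u)\text{ is reachable from }g_0(0)\text{ for some }g\big\}.$$

\begin{theorem}[Adapted from~\cite{DFS}]
\label{ThmDFS}
It is undecidable whether $\beta(M)<\infty$.
\end{theorem}

The result proved in~\cite{DFS} is that boundedness is undecidable for Petri nets with reset arcs. Such a net becomes a reset machine with one counter per place. The machine loads the initial marking by increments, and performs each transition of the net as a loop of decrements, resets and increments, in that order. Every intermediate vector lies below a reachable marking, so the machine is bounded iff the net is.

We associate with $M$ a broadcast system $N_M$ that runs $M$ backwards. A token sits at a \emph{place} $p\in\Pi=\{0,1,\dots,d\}$. Tokens at place $i\ge1$ represent counter $i$, and place $0$ holds the spare tokens. Let $\Pi_\bot=\Pi\cup\{\bot\}$. The states of $N_M$ are:
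\begin{itemize}
\item $[g,q]$ for each location $g$ and each $q\in\Pi_\bot$;
\item $[t,p,f]$ for each decrement instruction $t$, each $p\in\Pi$ and each $f\in\{0,1\}$;
\item a state $\mathsf{stop}$.
\end{itemize}
The letters are $\mathsf{end}$, the instructions $t$, and a letter $\bar t$ for each decrement instruction $t$. In the rules below, $p,p'$ range over $\Pi$, $q$ ranges over $\Pi_\bot$, and $s,f$ range over $\{0,1\}$.

The only rule for $\mathsf{end}$ is $[g_0,0]\tr{\mathsf{end}/0}\mathsf{stop}$. For $t=(g,\mathrm{inc}_i,h)$ the rules are
\begin{equation}
\label{Inc}
[h,p]\tr{t/0}[g,p],\qquad[h,i]\tr{t/1}[g,0],\qquad[h,q]\tr{t/s}[g,\bot].
\end{equation}
For $t=(g,\mathrm{reset}_i,h)$ they are
\begin{equation}
\label{Res}
[h,p]\tr{t/0}[g,p]\quad(p\ne i),\qquad[h,q]\tr{t/0}[g,\bot].
\end{equation}
For $t=(g,\mathrm{dec}_i,h)$ they are
\begin{gather}
\label{DecI}
[h,p]\tr{t/0}[t,p,0],\qquad[h,q]\tr{t/0}[t,p',1],\\
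\label{DecII}
[t,p,f]\tr{\bar t/s}[g,p],\qquad[t,0,f]\tr{\bar t/1}[g,i],\qquad[t,p,1]\tr{\bar t/1}[g,\bot].
\end{gather}

A configuration is in \emph{mode} $g$, or in mode $t$, if that is the first entry of all its tokens. Each letter is available in only one mode, so a configuration without a mode has no transitions. Tokens $[g,\bot]$ and $[t,p,1]$ are called \emph{dirty}. A configuration is dirty if it contains a dirty token, and \emph{clean} otherwise. The \emph{vector} $v\in\N^d$ of a configuration with a mode counts its tokens at the places $1,\dots,d$. For each location $g$ put
$$D_g=\{v\in\N^d\mid v\le u\text{ for some reachable state }g(u)\text{ of }M\}.$$

The idea is that a token can discard its place at any instruction, at the price of becoming dirty. A clean configuration with vector in $D_g$ can be told apart from all dirty ones, and then its vector can be read exactly. In a large enough configuration with vector outside $D_g$, becoming dirty costs nothing, and the vector cannot be read at all. The next two lemmas make this precise.

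\begin{lemma}
\label{LemLow}
If $1\le n<\beta(M)$, then $N_M$ is not stable at $n$.
\end{lemma}

\begin{proof}
Call $g(u)$ \emph{rigid} if the set of clean configurations in mode $g$ with vector $u$, of all sizes, is a union of $\simeq$-classes.

If $g(u)$ is rigid and $v\le u$, then $g(v)$ is rigid. Indeed, let $X$ be clean in mode $g$ with vector $v\ne u$, and let $X\simeq Y$. Choose $Z$ clean in mode $g$ with vector $u-v$. By~\eqref{Cong}, $YZ$ is clean in mode $g$ with vector $u$. So $Y$ is clean in mode $g$ with vector $v$.

We show by induction along runs that every reachable state of $M$ is rigid. The state $g_0(0)$ is rigid because its configurations are exactly those that enable $\mathsf{end}/0$. Let $t$ lead from a rigid state $g(u)$ to $h(u')$. Let $X$ be clean in mode $h$ with vector $u'$, and let $X\simeq Y$. As $X$ enables $t/0$, so does $Y$, and hence $Y$ is in mode $h$.

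\emph{Increment.} Here $u'=u+e_i$, and $X$ has a $t/1$-successor that is clean with vector $u$. By rigidity, so does $Y$. By~\eqref{Inc}, $Y$ is clean with vector $u+e_i$.

\emph{Reset.} Here $u'\le u$, so $g(u')$ is rigid. As $u'_i=0$, $X$ has a $t/0$-successor that is clean with vector $u'$. So does $Y$, and by~\eqref{Res} $Y$ is clean with vector $u'$.

\emph{Decrement.} Here $u=u'+e_i$, and both $g(u)$ and $g(u')$ are rigid. Let $X'$ be the clean $t/0$-successor of $X$, and let $Y'\simeq X'$ be a $t/0$-successor of $Y$. A configuration in mode $t$ has exactly one $\bar t/0$-successor, which is clean and has the same vector. Rigidity of $g(u')$ thus shows that $Y'$ has vector $u'$. If $Y'$ were dirty, it would have a dirty $\bar t/1$-successor by~\eqref{DecII}. But every $\bar t/1$-successor of $X'$ is clean with vector $u'$ or $u$, and by rigidity none of these is bisimilar to a dirty configuration. So $Y'$ is clean, and by~\eqref{DecI} $Y$ is clean with vector $u'$.

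This completes the induction. If $n<\beta(M)$, then some $D_g$ contains a vector $v$ with $|v|=n+1$, and $g(v)$ is rigid. A clean configuration of size $n+1$ in mode $g$ with vector $v$ is then bisimilar to no configuration of size $n$.
\end{proof}

\begin{lemma}
\label{LemUp}
If $n>\beta(M)$, then $N_M$ is stable at $n$.
\end{lemma}

\begin{proof}
Call a configuration \emph{large} if its size exceeds $\beta(M)$. We assign a \emph{type} to each large configuration.
\begin{itemize}
\item A configuration without a mode has type $\mathsf{stop}$.
\item In mode $g$, a dirty configuration has type $\ty{g,\bot}$, and a clean one with vector $v$ has type $\ty{g,v}$. By convention, $\ty{g,v}$ means $\ty{g,\bot}$ whenever $v\notin D_g$.
\item In mode $t=(g,\mathrm{dec}_i,h)$, a configuration with vector $v$ has type $\ty{t,\bot}$ if $v\notin D_g$. It has type $\ty{t,v,0}$ if it is clean and $v+e_i\in D_g$. It has type $\ty{t,v,1}$ in all remaining cases.
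\end{itemize}

Every type that occurs does so at every size greater than $\beta(M)$. For a type that records a vector $v\in D_g$, we pad with tokens at place $0$, one of them dirty in the case of $\ty{t,v,1}$. The types $\mathsf{stop}$, $\ty{g,\bot}$ and $\ty{t,\bot}$ are obtained by putting all tokens in the state $\mathsf{stop}$, $[g,\bot]$ and $[t,1,0]$, respectively.

It thus suffices to prove that equality of types is a bisimulation. We check that, for each label, the set of types of the successors of a large configuration $X$ depends only on the type of $X$. This is trivial if the letter is not available in the mode of $X$, or if $X$ has no mode. In the remaining cases let $v$ be the vector of $X$.

\emph{The letter $\mathsf{end}$.} Since $0\in D_{g_0}$, the label $\mathsf{end}/0$ is enabled iff $X$ has type $\ty{g_0,0}$. The successor has type $\mathsf{stop}$.

\emph{The letter $t=(g,\mathrm{inc}_i,h)$.} Both $t/0$ and $t/1$ always lead to the type $\ty{g,\bot}$, and if $X$ is dirty they lead to no other type. If $X$ is clean, then $t/0$ also leads to $\ty{g,v}$, and $t/1$ also leads to $\ty{g,v-e_i}$ provided $v_i>0$. Either of $v\in D_g$ and $v-e_i\in D_g$ implies $v\in D_h$. So a clean $X$ of type $\ty{h,\bot}$ has the same successor types as a dirty one. For the other types, the successor types are determined by $v$.

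\emph{The letter $t=(g,\mathrm{reset}_i,h)$.} The label $t/0$ always leads to $\ty{g,\bot}$. The only other possible type is $\ty{g,v}$, which is reached when $X$ is clean and $v_i=0$. If $v\in D_g$ and $v_i=0$, then $v\in D_h$. We conclude as in the previous case.

\emph{The letter $t=(g,\mathrm{dec}_i,h)$.} By~\eqref{DecI}, the dirty $t/0$-successors of $X$ have all vectors $w$ with $|w|$ at most the size of $X$. Since $X$ is large, their types form the set
$$\{\ty{t,\bot}\}\cup\{\ty{t,w,1}\mid w\in D_g\},$$
which does not depend on $X$. A clean successor exists iff $X$ is clean, and it then has vector $v$. Its type lies in the displayed set unless $v+e_i\in D_g$. But $v+e_i\in D_g$ implies $v\in D_h$, and we conclude as before.

\emph{The letter $\bar t$, where $t=(g,\mathrm{dec}_i,h)$.} Both $\bar t/0$ and $\bar t/1$ are always enabled. If $v\notin D_g$, then $v+e_i\notin D_g$, so all successors have type $\ty{g,\bot}$. Let $v\in D_g$. Then $\bar t/0$ leads only to $\ty{g,v}$. As $X$ is large, it has a token at place $0$. So $\bar t/1$ leads to $\ty{g,v}$, to $\ty{g,v+e_i}$ and, if $X$ is dirty, to $\ty{g,\bot}$. If $X$ has type $\ty{t,v,0}$, the resulting set is $\{\ty{g,v},\ty{g,v+e_i}\}$. If $X$ has type $\ty{t,v,1}$, then $X$ is dirty or $\ty{g,v+e_i}=\ty{g,\bot}$. In both cases the resulting set is $\{\ty{g,v},\ty{g,v+e_i},\ty{g,\bot}\}$.

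The labels not mentioned are never enabled, so the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmUndec}]
Given a reset machine $M$, apply Proposition~\ref{PropEnc} to $N_M$. By Lemmas~\ref{LemLow} and~\ref{LemUp}, the resulting system $P$ satisfies
$$\beta(M)\le\kappa(P)\le\beta(M)+1.$$
So $\kappa(P)$ is finite iff $\beta(M)$ is, and Theorem~\ref{ThmDFS} gives the first assertion. For each given $n$ one can decide whether $P^n\sim P^{n+1}$. A computable bound on the finite cut-offs would therefore make their existence decidable.
\end{proof}

\section{Related settings and discussion}
\label{Sec:Disc}

\subsection{Other mediators}

Let the mediator $A$ be any finite transition system, with morphisms preserving labels. Relabel each transition of a system over $A$ by its image in $A$. On reachable states, this turns pullbacks over $A$ into parallel compositions, and bisimilarity over $A$ into ordinary bisimilarity. Theorem~\ref{ThmSpec} therefore holds over $A$, with $|L|$ replaced by the number of transitions of $A$. Likewise, the upper bound of Theorem~\ref{ThmAmb} holds whenever each path from the initial state of $A$ has at most $k$ lifts to $P$. For the continuous and hybrid categories considered in~\cite{Tab}, we claim only Proposition~\ref{PropGen}, and only when the required pullbacks exist.

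\subsection{Discrete-event systems}

For a single finite nondeterministic plant, Zhou, Kumar and Jiang~\cite{ZKJ} proved that the existence of a bisimulation controller is decidable, and Takai~\cite{Tak} gave a test of exponential complexity. Zhou and Kumar~\cite{ZK} showed that when the controller must be deterministic, it suffices to test the determinization of the specification. Sun, Lin and Chen~\cite{SLC} treated deterministic specifications. Their results imply that such a specification satisfies $S\parallel P\sim S$ as soon as it is enforceable. Thus $n=1$ answers Problem~\ref{Prob} when the plant is deterministic, by~\cite{Tab}, or when the specification is, by~\cite{SLC,ZK}. Theorem~\ref{ThmSpec} makes no determinism assumption.

The papers~\cite{SLC,Tak,ZK,ZKJ} also allow uncontrollable labels. If these must be enabled in every state of the controller, then $S$ itself need not be admissible. The last assertion of Theorem~\ref{ThmSpec} still applies, because it leaves the controller unchanged. An admissible controller that works for $2|L|m^3+m$ copies works for every larger number.

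\subsection{Families of identical systems}

Whether an instance of fixed size can stand for all larger networks of identical processes is a classical question in verification, studied in~\cite{BCG} and~\cite{BSV}. Undecidability is familiar for networks whose components communicate with their neighbours, see for example~\cite{WL}. An ensemble has no such structure. The diagonal and the projections are morphisms between $P$ and $P^n$, so for language equivalence and for simulation equivalence the cut-off is always $1$. To our knowledge, the corresponding question for bisimilarity had not been considered.

Populations of identical nondeterministic automata driven by a common letter are studied by Bertrand, Dewaskar, Genest, Gimbert and Godbole~\cite{BDGGG}. Their controller observes the population and must steer all of it to a target state. They show that solvability for all population sizes is EXPTIME-complete, with doubly exponential cut-offs. Our controller sees only the labels and has to reproduce a branching behaviour. Solvability for all sizes is then decidable in polynomial time for finite systems, by Corollary~\ref{Corol}.

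\subsection{Discussion}

Using a finite specification as the controller succeeds exactly when the specification can be enforced regardless of how many copies of the plant are attached. Faithfulness is the simplest condition under which the number of copies never matters, and bounded ambiguity ensures that it stops mattering beyond an explicit point. By Theorem~\ref{ThmUndec}, no decidable weakening of faithfulness describes exactly the finite plants for which it eventually stops mattering.

\end{document}
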